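# Coils: The Critical Patch Length for Cosine-Normalized SORF Signature Kernels of Orders Two and Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Signature attention compares time-series patches through a cosine-normalized signature kernel. Yang et al. approximate this kernel with Structured Orthogonal Random Features (SORF). They show that, for paths of bounded 1-variation, its bias before normalization vanishes as the dimension $d$ grows. We determine how far this guarantee extends after normalization. We treat truncation orders two and three, a fixed positive level-zero constant, and patches in a ball of fixed radius. Scores are taken in the limit of infinitely many features, before any learned projection.

In this setting, the worst-case bias over patches with $P$ steps is $\min\{1,P^{4/5}/d\}$ up to logarithmic factors, so the critical length is $d^{5/4}$. The upper bound assumes nothing about variation. The lower bound is explicit: we construct a query and two keys with $O(d^{5/4}\log d)$ steps whose exact scores are equal, but whose SORF scores differ by a constant independent of $d$.

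## 1 Introduction

Signature kernels compare sequences by their shape and ordering, and random features make them cheap enough to use inside attention. RUBATO [12] divides a multivariate series into patches, computes SORF signature features of order two or three, and scores pairs of patches by cosine similarity. Its analysis bounds the bias of the unnormalized level-$m$ kernel by $O(\omega^m\log d/d)$, where $\omega$ is the product of the two 1-variations.

Attention, however, uses the normalized kernel. For bounded patches with $P$ steps and truncation order $M$, the existing estimate gives a normalized bias of $O(P^{2M}\log d/d)$. Since normalization removes scale, one might hope to remove the dependence on $P$ altogether. Deciding this raises two challenges.

**Challenge 1: Bounding the error relative to the signature.** A long patch can have a small signature, because its increments cancel, and the error need not cancel with them. We use a part of the discrete signature in which no cancellation occurs, the quadratic variation. It also controls how well a subspace spanned by a few observations approximates the whole patch.

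**Challenge 2: Making the error large with few steps.** SORF frequencies have fixed norm, whereas Gaussian frequencies do not. To expose this difference, we build loops that explore many channels. Their exact signatures nearly cancel, while their errors add up. A fast oscillation lets each loop explore about $d^{1/4}$ channels.

The two arguments meet at the exponent $5/4$.

**Contributions.** All results concern the setting of the abstract, formalized in Section 3.

- We prove that the normalized bias is $O(P^{4/5}\log^2P/d)$, without a variation assumption.
- We construct patches that attain this rate up to logarithms, until the bias reaches a constant. They can be realized as value–mask–time paths.
- We show that more Hadamard blocks, or a Haar rotation, leave the critical length unchanged. Rescaling each row with one random bit reduces the bias to $O(P^{3/2}/d^2)$.

## 2 Related Work

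**Signature methods.** Király and Oberhauser [6] introduced the discrete signature kernel used here, building on rough path theory [8]. Tóth et al. [11] constructed unbiased random Fourier signature features, with guarantees in terms of 1-variation. The closest result to ours is Theorem 2 of Yang et al. [12], which treats SORF before normalization. Our examples have growing variation and are consistent with that theorem. To our knowledge, neither of our bounds on the normalized bias was known.

**Random feature approximations.** Yu et al. [13] introduced SORF and bounded its pointwise bias by $6|z|/\sqrt d$. For Haar features of fixed norm, they obtained the leading term that appears in our Lemma 1. Demni and Kadri [3] identified the mean of those features as a Bessel kernel. Ben-Basat et al. [2] give Gaussian approximations for coordinates of iterated Hadamard transforms. Fastfood [7], recently analyzed by Mahabadi et al. [9], is unbiased, so our lower bound does not apply to it. Random row rescaling appears in [7, 13].

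**Tools.** We use the product formula for SORF from [12], the Taylor feature map of the Gaussian kernel [10], and the simplest quasi-shuffle identity for iterated sums [5]. The role of quadratic covariation in discrete signatures is also discussed in [1]. Accumulating area by repeated loops is a standard device in rough path theory. Diaconis and Freedman [4] showed that $o(d)$ coordinates of a uniform point on the sphere are nearly Gaussian, which motivates our use of a constant fraction of all channels.

## 3 Preliminaries

### 3.1 Problem Setup

We rescale the bandwidth to one. Fix $M\in\{2,3\}$, a radius $R>0$, and a level-zero constant $c_0>0$. The value in [12] is $c_0=10^{-3}$. The dimension $d\ge2$ is a power of two.

A *patch* with $P$ steps is a sequence $x=(x_0,\ldots,x_P)$ in a fixed ball of radius $R$ in $\mathbb R^d$. All our kernels are shift-invariant, so we may center the ball at the origin. A *joint path* on $C$ channels consists of $C$ values, $C$ masks, and time, padded to dimension $d=2^{\lceil\log_2(2C+1)\rceil}$.

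**Notation.** The 1-variation is $V_x=\sum_t|x_t-x_{t-1}|$. Constants in $\lesssim$, $\gtrsim$, and $O(\cdot)$ depend only on $R$ and $c_0$. For $f:\mathbb R^d\to\mathbb R$, put

$$\|f\|_*=\sup_{|z|\le2R}\max\{|f(z)|,\|\nabla^2f(z)\|_{\rm op}\}.$$

### 3.2 Signature kernel and cosine normalization

For patches $x,y$, define

$$\delta^2_{s,t}f=f(x_s-y_t)-f(x_{s-1}-y_t)-f(x_s-y_{t-1})+f(x_{s-1}-y_{t-1}),$$

$$K^{(m)}[f_1,\ldots,f_m](x,y)=\sum_{\substack{s_1<\cdots<s_m\\t_1<\cdots<t_m}}\ \prod_{i=1}^m\delta^2_{s_i,t_i}f_i .$$

A positive definite base kernel $f$ gives the signature kernel and score

$$K_f=c_0^2+\sum_{m=1}^MK^{(m)}[f,\ldots,f],\qquad
\widehat K_f(x,y)=\frac{K_f(x,y)}{\sqrt{K_f(x,x)K_f(y,y)}}\in[-1,1].$$

The target base kernel is $g(z)=e^{-|z|^2/2}$. It has the unit-norm feature map

$$\varphi(p)=e^{-|p|^2/2}\big(p^{\otimes k}/\sqrt{k!}\big)_{k\ge0}.$$

Write $u_t=\varphi(x_t)-\varphi(x_{t-1})$ and

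$$S_m(x)=\sum_{t_1<\cdots<t_m}u_{t_1}\otimes\cdots\otimes u_{t_m}.$$

Then $K^{(m)}[g,\ldots,g](x,y)=\langle S_m(x),S_m(y)\rangle$. We set $N_x=K_g(x,x)^{1/2}\ge c_0$.

### 3.3 Structured Fourier features

A SORF block is $\sqrt d\,HD_1HD_2HD_3$. Here $H$ is the orthogonal Walsh–Hadamard matrix, and the $D_i$ are independent diagonal matrices of uniform signs. For a row $w$, let $\kappa(z)=\mathbb E\cos\langle w,z\rangle$.

With independent blocks across levels, the estimator analyzed in [12, Theorem 2] has mean $K_\kappa$. By the law of large numbers, its cosine score converges almost surely to $\widehat K_\kappa$ as the number of blocks grows. We study the error that remains:

$$\operatorname{Bias}(d,P)=\sup_{x,y}\big|\widehat K_\kappa(x,y)-\widehat K_g(x,y)\big|,$$

where $x,y$ range over patches with at most $P$ steps.

## 4 The Coil Construction

### 4.1 Coils, Blocks, and Patches

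**Radii.** Let $\varrho_j=1-j/k_0$ for $j=0,1,2$, and define $r_j\ge0$ by $e^{-r_j^2/2}=\varrho_j$. Fix the integer $k_0\ge3$ so that every $r_j\le R/2$. Choose nonzero integers $\nu_j$ such that $(\nu_j\varrho_j^2)_j$ is proportional to $(1,-2,1)$. The $\varrho_j$ form an arithmetic progression and the logarithm is strictly concave, so

$$\sum_j\nu_j\varrho_j^2=\sum_j\nu_j\varrho_j^3=0,\qquad
\sum_j\nu_j\varrho_j^2\log\varrho_j\ne0.\tag{1}$$

**Parameters.** For a large integer $\ell$, set

$$q=\lceil4\log\ell\rceil,\qquad n=q^2\ell^2,\qquad B=q^4\ell^3,\qquad\tau=2\pi/n.$$

Note that $n^2=B\ell$. Define a planar circle and a curve on the unit sphere of $\mathbb R^{2\ell}$ by

$$c(\theta)=\tfrac R2(\cos\theta,\sin\theta),\qquad
\gamma(s)=\ell^{-1/2}(\cos ks,\sin ks)_{k=1}^{\ell}.$$

**Coils.** A coil of radius $r$ and orientation $\varepsilon\in\{\pm1\}$ starts at $o=(c(0),0)$ and has four parts:

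1. It takes $n$ equal steps along the segment from $o$ to $(c(0),r\gamma(0))$.
2. It visits $(c(\varepsilon t\tau),r\gamma(qt\tau))$ for $t=1,\ldots,n$.
3. It visits $(c(\varepsilon t\tau),r\gamma(-qt\tau))$ for $t=1,\ldots,n$.
4. It retraces the first part back to $o$.

We call parts 1 and 4 the *spokes*, and parts 2 and 3 the *revolutions*.

**Blocks.** A block concatenates, for each $j$, exactly $|\nu_j|$ coils of radius $r_j$ and orientation $\operatorname{sign}\nu_j$. Different blocks share the two planar coordinates, and each has its own $2\ell$ private coordinates. Since $|\gamma'|\le\ell$, a block has variation $O(q\ell)$.

**Patches.** The query $x$ concatenates $B$ blocks, and the key $y^+$ concatenates $B$ further blocks. The key $y^-$ is $y^+$ with its second planar coordinate negated, which reverses the orientation of every coil. Together they use $4n^2+2$ coordinates and lie in the ball of radius $R/\sqrt2$. Each has $O(Bn)=O(n^{5/2}\log n)$ steps.

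Informally, and ignoring logarithms, three requirements determine the length.

- Exploring a constant fraction of the channels requires $B\ell\approx d$.
- Planar discretization errors add up to $B/n$, while the signature has norm about $\sqrt{B/\ell}$. This requires $n\gtrsim\sqrt d$.
- Resolving the oscillation requires $n\gtrsim\ell^2$.

The length $Bn$ is then smallest at $\ell=d^{1/4}$, where it equals $d^{5/4}$.

### 4.2 Normalized Bias Bounds

We first isolate the leading error in the base kernel. All proofs are in Appendix A.

**Lemma 1.** *Let $h(z)=|z|^4g(z)/4$. Then $\|\kappa-g+h/d\|_*\lesssim d^{-2}$.*

**Theorem 2.** *Fix $M\in\{2,3\}$ and $R,c_0>0$. There are $d_0,P_0$ such that, for all powers of two $d\ge d_0$ and all $P\ge P_0$,*

$$\min\Big\{1,\frac{(P/\log P)^{4/5}}{d}\Big\}\ \lesssim\ \operatorname{Bias}(d,P)\ \lesssim\ \min\Big\{1,\frac{P^{4/5}\log^2P}{d}\Big\}.$$

*The lower bound also holds within the class of fully observed joint paths with strictly increasing timestamps, for every channel count with padded dimension $d$.*

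**Corollary 3.** *In the setting of Theorem 2, the bias tends to zero if $P=o(d^{5/4}/\log^{5/2}d)$. On the other hand, for every large $d$ there are patches $x,y^+,y^-$ with $O(d^{5/4}\log d)$ steps such that*

$$\widehat K_g(x,y^-)=\widehat K_g(x,y^+),\qquad
\widehat K_\kappa(x,y^-)-\widehat K_\kappa(x,y^+)\gtrsim1.$$

The last result traces this obstruction to the fixed row norm.

**Proposition 4.** *In the same setting:*

*(i) Theorem 2 and Corollary 3 remain true if the three factors $HD_i$ are replaced by any larger number of independent factors, or by a Haar orthogonal matrix.*

*(ii) If each SORF row is multiplied by an independent $\sqrt\lambda$, with $\lambda$ uniform on $\{1\pm\sqrt{2/d}\}$, then the normalized bias is $O(P^{3/2}/d^2)$.*

The modification in (ii) keeps the rows of each block orthogonal, and it keeps the $O(d\log d)$ cost per block. Its bias vanishes for $P=o(d^{4/3})$, which covers the patches of Corollary 3.

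## 5 Conclusion

At orders two and three and at fixed radius, the normalized SORF signature kernel is uniformly accurate up to patch length about $d^{5/4}$, and no further. Beyond that length, adding features or Hadamard blocks does not remove the worst-case error.

**Limitations.** The two bounds differ by logarithmic factors, and orders $M\ge4$ remain open. We do not analyze learned head projections, finite-feature variance, or radii growing with $d$. Our joint-path examples place their timestamps in a short window. The results are worst-case and asymptotic, and make no claim about the forecasting benchmarks of [12].

## A Full Proofs

Section A.1 collects supporting lemmas, and Section A.2 proves Lemma 1. Sections A.3 and A.4 prove the two halves of Theorem 2, together with Corollary 3. Section A.5 proves Proposition 4.

### A.1 Supporting Lemmas

**Lemma 5.** *For $m\le3$,*

$$|K^{(m)}[f_1,\ldots,f_m](x,y)|\le16\,V_xV_y\prod_i\|f_i\|_* .$$

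*Proof.* Integrating the Hessian along the two steps gives

$$|\delta^2_{s,t}f|\le\|f\|_*\,|x_s-x_{s-1}|\,|y_t-y_{t-1}|.$$

This settles $m=1$. For $m\ge2$, fix $(s_2,t_2)$. The sum over $(s_1,t_1)$ telescopes to four values of $f_1$. If $m=3$, the sum over $(s_3,t_3)$ telescopes to four values of $f_3$. Now apply the displayed inequality to $f_2$ and sum over $(s_2,t_2)$. ∎

In the next two lemmas, $x$ is a patch with $P$ steps, $N=N_x$, and $\Gamma_{st}=\langle u_s,u_t\rangle$.

**Lemma 6.** *We have $\|\Gamma\|_F\lesssim N$ and $V_x\lesssim P^{3/4}N$. Moreover, there is an orthogonal projection $\Pi$ of $\mathbb R^d$ with*

$$\operatorname{rank}\Pi\lesssim P^{4/5},\qquad\sum_t|x_t-\Pi x_t|^4\lesssim P^{4/5}N.$$

*Proof.* Expanding $S_1\otimes S_1$ gives the quasi-shuffle identity

$$\sum_tu_t\otimes u_t=S_1\otimes S_1-S_2-S_2^\top.$$

The left side has norm $\|\Gamma\|_F$. Since $\|S_1\|^2\le2$ and $\|S_2\|\le N$, the first claim follows.

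On the ball, $\|\varphi(p)-\varphi(p')\|^2=2-2g(p-p')\gtrsim|p-p'|^2$. Hölder's inequality therefore gives

$$V_x\lesssim P^{3/4}\Big(\sum_t\Gamma_{tt}^2\Big)^{1/4}\lesssim P^{3/4}N^{1/2}\lesssim P^{3/4}N.$$

Let $J=\lceil P^{1/5}\rceil$, and let $\Pi$ project onto the span of $x_0,x_J,x_{2J},\ldots$. Its rank is at most $P/J+1$. For $t'=J\lfloor t/J\rfloor$, Cauchy–Schwarz gives

$$|x_t-\Pi x_t|^4\le|x_t-x_{t'}|^4\lesssim\Big(\sum_{t'<s,s'\le t}\Gamma_{ss'}\Big)^2\le J^2\sum_{t'<s,s'\le t}\Gamma_{ss'}^2 .$$

Each pair $(s,s')$ occurs for at most $J$ values of $t$, so the sum over $t$ is $O(J^3N^2)$. It is also $O(P)$, because the patch is bounded. The geometric mean of these two bounds is $O(P^{4/5}N)$. ∎

Fix $1\le i\le m\le M$. For a Hilbert-valued map $F$, define $T_x(F)$ by replacing the $i$th factor $u_{t_i}$ in $S_m(x)$ with $F(x_{t_i})-F(x_{t_i-1})$. This is linear in $F$. For a bounded linear map $A$, the tensor $T_x(AF)$ is obtained from $T_x(F)$ by applying $A$ in slot $i$. Thus

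$$\|T_x(\varphi)\|\le N,\qquad\|T_x(AF)\|\le\|A\|\,\|T_x(F)\|.\tag{2}$$

**Lemma 7.** *For every $F$,*

$$\|T_x(F)\|\lesssim N\max_t\|F(x_t)\|+\Big(N\sum_t\|F(x_t)\|^2\Big)^{1/2}.$$

*Proof.* Move slot $i$ to the front and write $T_x(F)=\sum_t(F(x_t)-F(x_{t-1}))\otimes w_t$. Summation by parts gives

$$T_x(F)=F(x_P)\otimes w_P-F(x_0)\otimes w_1+\sum_{t=1}^{P-1}F(x_t)\otimes(w_t-w_{t+1}).$$

Put $a_t=\varphi(x_{t-1})-\varphi(x_0)$ and $b_t=\varphi(x_P)-\varphi(x_t)$. Both have norm at most $2$. The possible cases are as follows.

| $(m,i)$ | $w_t$ | $w_t-w_{t+1}$ |
|---|---|---|
| $(1,1)$ | $1$ | $0$ |
| $(2,1)$ | $b_t$ | $u_{t+1}$ |
| $(2,2)$ | $a_t$ | $-u_t$ |
| $(3,1)$ | $\sum_{t<s<s'}u_s\otimes u_{s'}$ | $u_{t+1}\otimes b_{t+1}$ |
| $(3,2)$ | $a_t\otimes b_t$ | $a_t\otimes u_{t+1}-u_t\otimes b_{t+1}$ |
| $(3,3)$ | $\sum_{s<s'<t}u_s\otimes u_{s'}$ | $-a_t\otimes u_t$ |

Each of $w_1,w_P$ is either $O(1)$ or $S_2+O(1)$, which bounds the two endpoint terms.

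After permuting slots and shifting indices, the remaining sum consists of at most two sums of the form $\sum_tv_t\otimes u_t$, with $\sum_t\|v_t\|^2\le4\sum_t\|F(x_t)\|^2$. The Gram matrix of the $v_t$ is positive semidefinite, so

$$\Big\|\sum_tv_t\otimes u_t\Big\|^2=\sum_{s,t}\langle v_s,v_t\rangle\Gamma_{st}\le\|\Gamma\|_{\rm op}\sum_t\|v_t\|^2.$$

Finally, $\|\Gamma\|_{\rm op}\lesssim N$ by Lemma 6. ∎

### A.2 Proof of Lemma 1

Extend $g,h,\kappa$ holomorphically to $\mathbb C^d$, replacing $|z|^2$ by $z\cdot z=\sum_az_a^2$. Let $z$ have Hermitian norm at most $2R+1$, and put $\beta=HD_2HD_3z$. Averaging over $D_1$, as in [12], gives

$$\kappa(z)=\mathbb E\prod_a\cos\beta_a.$$

On bounded disks, $\cos\zeta=e^{-\zeta^2/2}(1-\zeta^4/12+O(|\zeta|^6))$. Orthogonality gives $\sum_a\beta_a^2=z\cdot z$ and $\sum_a|\beta_a|^2\lesssim1$. Cauchy–Schwarz then gives $(\sum_a|\beta_a|^4)^2\lesssim\sum_a|\beta_a|^6$. Hence

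$$\prod_a\cos\beta_a=g(z)\Big(1-\frac1{12}\sum_a\beta_a^4+O\Big(\sum_a|\beta_a|^6\Big)\Big).$$

Khintchine's inequality, applied to $D_2$, shows that $\mathbb E\sum_a|\beta_a|^6\lesssim d^{-2}$. For a random sign diagonal $D$ and any $v\in\mathbb C^d$,

$$\mathbb E\sum_a(HDv)_a^4=\frac{3(v\cdot v)^2-2\sum_av_a^4}{d}.$$

Using this identity twice yields $\mathbb E\sum_a\beta_a^4=3(z\cdot z)^2/d+O(d^{-2})$.

Thus $\kappa-g+h/d=O(d^{-2})$ on the complex ball. Cauchy's estimate along real unit directions gives the same bound for the Hessian at real points with $|z|\le2R$. ∎

Define the first-order term

$$\Lambda=\sum_{m=1}^M\sum_{i=1}^mK^{(m)}[g,\ldots,g,h,g,\ldots,g],$$

with $h$ in slot $i$. Since $\|g\|_*,\|h\|_*\lesssim1$, multilinearity and Lemmas 1 and 5 give

$$K_\kappa(x,y)=K_g(x,y)-\frac{\Lambda(x,y)}d+O\Big(\frac{V_xV_y}{d^2}\Big),\qquad|\Lambda(x,y)|\lesssim V_xV_y.\tag{3}$$

### A.3 Proof of Theorem 2: Upper Bound

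Repeating the last observation does not change a signature, so we may assume that both patches have exactly $P$ steps. Put $L=\lceil\log_2(2P)\rceil$.

**Tensor moments.** Let $G_j(p)=p^{\otimes j}\otimes\varphi(p)$ for $0\le j\le4$. Component $k$ of $G_j$ is $\sqrt{(k+j)!/k!}$ times component $k+j$ of $\varphi$. The components with $k\le L$ therefore form a map $A\varphi$ with $\|A\|\le(L+4)^{j/2}$.

The remaining components have squared norm at most

$$R^{2j}\sum_{k>L}\frac{R^{2k}}{k!}\le R^{2j}e^{2R^2}2^{-L}\lesssim\frac1P.$$

Apply (2) to the first part and Lemma 7 to the second. This gives

$$\|T_x(G_j)\|\lesssim N_xL^{j/2}.\tag{4}$$

**Radial moments.** Let $F_{a,j}(p)=|p|^{2a}G_j(p)$, where $a+j\le2$. We claim that

$$\|T_x(F_{a,j})\|\lesssim N_xP^{2a/5}L^{a+j/2}.\tag{5}$$

For $a=0$, this is (4). For $a\ge1$, take $\Pi$ from Lemma 6 and split

$$F_{a,j}(p)=|\Pi p|^{2a}G_j(p)+\big(|p|^{2a}-|\Pi p|^{2a}\big)G_j(p).$$

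The first summand is the contraction of $G_{2a+j}(p)$ with the tensor $\Pi^{\otimes a}$. That tensor has norm $(\operatorname{rank}\Pi)^{a/2}\lesssim P^{2a/5}$, so (2) and (4) give the required bound.

The second summand has norm $O(|p-\Pi p|^2)$ on the ball. By Lemmas 6 and 7, its contribution is at most a constant times

$$N_x+(N_x\cdot P^{4/5}N_x)^{1/2}\lesssim N_xP^{2/5}.$$

This proves (5).

**Normalization.** Expanding $(|p|^2+|p'|^2-2\langle p,p'\rangle)^2$ gives

$$h(p-p')=\sum_{a+b+j=2}\frac{(-2)^j}{2\,a!\,b!\,j!}\,\langle F_{a,j}(p),F_{b,j}(p')\rangle.$$

Each summand of $\Lambda(x,y)$ is therefore a fixed linear combination of the inner products $\langle T_x(F_{a,j}),T_y(F_{b,j})\rangle$. By (5), $|\Lambda(x,y)|\lesssim N_xN_yP^{4/5}L^2$. Together with (3) and Lemma 6, this yields

$$|K_\kappa(x,y)-K_g(x,y)|\le\eta N_xN_y,\qquad\eta\lesssim\frac{P^{4/5}L^2}d+\frac{P^{3/2}}{d^2},\tag{6}$$

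for all pairs of patches, including equal ones.

Suppose that $\eta<1$. Then

$$\rho:=\frac{\sqrt{K_\kappa(x,x)K_\kappa(y,y)}}{N_xN_y}\in[1-\eta,1+\eta],\qquad|\rho\widehat K_\kappa-\widehat K_g|\le\eta.$$

Since $|\widehat K_\kappa|\le1$, we obtain $|\widehat K_\kappa-\widehat K_g|\le2\eta$. This inequality is trivial when $\eta\ge1$.

For $P\le d^{5/4}$, the first term in (6) dominates the second. For larger $P$, use $\operatorname{Bias}\le2$. This proves the upper bound and the first assertion of Corollary 3. ∎

### A.4 Proof of Theorem 2: Lower Bound

Consider a loop based at $o$, and form its signature using a feature map $F_i$ in slot $i$. Level one vanishes. By telescoping, levels two and three are sums, over steps $p\to p'$, of

$$\begin{aligned}
e_2(p,p')&=F_1(p)\otimes(F_2(p')-F_2(p)),\\
e_3(p,p')&=(F_1(p)-F_1(o))\otimes(F_2(p')-F_2(p))\otimes(F_3(o)-F_3(p')).
\end{aligned}\tag{7}$$

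These levels are therefore additive under concatenation of loops based at $o$.

Put $g_\lambda(z)=e^{-\lambda|z|^2/2}$. Since $h=\partial_\lambda^2g_\lambda|_{\lambda=1}$,

$$\Lambda=\sum_{m,i}\partial_{\lambda_i}^2K^{(m)}[g_{\lambda_1},\ldots,g_{\lambda_m}]\Big|_{\lambda=\mathbf1}.\tag{8}$$

Consequently, both $K_g-c_0^2$ and $\Lambda$ are additive over blocks in each argument. We estimate a single block first, and then a pair of different blocks. Throughout, $\ell$ exceeds a sufficiently large constant.

**Lemma 8.** *A block $X$ satisfies $\|S_m(X)\|\lesssim\ell^{-1/2}$ for $m=2,3$.*

*Proof.* Let $U_m$ be the sum over steps of

$$\tilde e(p,p')=\varphi(p)\otimes(\varphi(p')-\varphi(p))\otimes\varphi(p')^{\otimes(m-2)}.$$

For a loop, $\sum_tu_t\otimes\varphi(x_t)=-U_2$ by telescoping. Expanding (7) then gives

$$S_2=U_2,\qquad S_3=U_2\otimes\varphi(o)-\varphi(o)\otimes U_2-U_3.$$

It suffices to bound $U_2$ and $U_3$.

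On $\mathbb R^2\times\mathbb R^{2\ell}$, we use the product feature map $\varphi(c)\otimes\varphi(v)$, which has the same inner products as $\varphi$. We list the planar tensor factors first. Consider one coil of radius $r$ and orientation $\varepsilon$, and define

$$\varrho=e^{-r^2/2},\qquad\alpha(\theta)=\varphi(c(\theta)),\qquad\psi(s)=\varphi(r\gamma(s)),\qquad\Omega=\varphi(0)^{\otimes m},$$

$$I_m=\int_0^{2\pi}\alpha\otimes\alpha'\otimes\alpha^{\otimes(m-2)}\,d\theta.$$

We will show that

$$U_m(\text{coil})=2\varepsilon\varrho^m\,I_m\otimes\Omega+O(\ell^{-1/2}).\tag{9}$$

The lemma follows, because the main terms cancel over a block by (1).

*Spokes.* We have $\|\tilde e(p,p')+\tilde e(p',p)\|\le2\|\varphi(p)-\varphi(p')\|^2\le2|p-p'|^2$. The two spokes together contribute $O(1/n)$.

*Replacing a revolution by an average.* Write $p(\theta,s)=(c(\theta),r\gamma(s))$. For real $\xi,\zeta$, let

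$$f(\theta,s)=\tilde e\big(p(\theta,s),p(\theta+\xi,s+\zeta)\big),$$

and let $\Psi(\xi,\zeta)$ be its mean over the torus.

The maps $\alpha$ and $\psi$ extend to entire functions. They are uniformly bounded on $|\operatorname{Im}\theta|\le1$ and $|\operatorname{Im}s|\le1/\ell$, respectively. For $\psi$, this follows from

$$\|\psi(s)\|^2=\varrho^2\exp\Big(\frac{r^2}\ell\sum_{k=1}^\ell\cosh(2k\operatorname{Im}s)\Big).$$

Shifting contours gives the Fourier bound $\|\widehat f(a,b)\|\lesssim e^{-|a|-|b|/\ell}$.

For the two revolutions, take $(\xi,\zeta)=(\varepsilon\tau,\pm q\tau)$. The sum over a revolution equals

$$n\sum_{\varepsilon a\pm qb\equiv0\ (\mathrm{mod}\ n)}\widehat f(a,b).$$

If $|a|<q$ and $|b|<q\ell$, then $|\varepsilon a\pm qb|<n$. The congruence then forces $|a|=q|b|$, and hence $a=b=0$. All other terms contribute a total of $O(n\ell e^{-q})=O(\ell^{-1/2})$. The two revolutions therefore contribute

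$$n\Psi(\varepsilon\tau,q\tau)+n\Psi(\varepsilon\tau,-q\tau)+O(\ell^{-1/2}).\tag{10}$$

*Evaluating the average.* With $\theta,s$ uniform on $[0,2\pi]$, define for $i=1,2$

$$A_i(\xi)=\mathbb E_\theta\,\alpha(\theta)^{\otimes i}\otimes\alpha(\theta+\xi)^{\otimes(m-i)},\qquad
W_i(\zeta)=\mathbb E_s\,\psi(s)^{\otimes i}\otimes\psi(s+\zeta)^{\otimes(m-i)}.$$

Then $\Psi=A_1\otimes W_1-A_2\otimes W_2$. Also $\|A_i\|\le1$ and $W_1(0)=W_2(0)$.

For complex $\zeta$ with $|\zeta|\le1/\ell$, we have $\langle W_i(\zeta),\Omega\rangle=\varrho^m$. Computing inner products gives

$$\|W_i(\zeta)-\varrho^m\Omega\|^2=\varrho^{2m}\,\mathbb E_s\big(e^{Q(s)}-1\big),$$

where

$$Q(s)=\frac{r^2}{\ell}\sum_{k=1}^{\ell}\Big[i\cos ks+(m-i)\cos k(s+\zeta-\bar\zeta)\Big]$$

and $i\in\{1,2\}$ is still the index. The polynomial $Q$ has mean zero and at most $2\ell$ nonzero Fourier coefficients, each of size $O(1/\ell)$. It is therefore bounded, and

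$$|\mathbb E_s(e^Q-1)|\lesssim\mathbb E_s|Q|^2\lesssim1/\ell.$$

Thus $W_i(\zeta)=\varrho^m\Omega+O(\ell^{-1/2})$ on this disk. Since $q\tau\le1/(2\ell)$, Cauchy's estimate yields

$$n\,\|W_i(q\tau)+W_i(-q\tau)-2W_i(0)\|\lesssim n\,\ell^{3/2}(q\tau)^2\lesssim\ell^{-1/2}.$$

So (10) equals

$$2n\big(A_1(\varepsilon\tau)-A_2(\varepsilon\tau)\big)\otimes W_1(0)+O(\ell^{-1/2}).$$

Taylor expansion of the fixed curve $\alpha$ gives $n(A_1(\varepsilon\tau)-A_2(\varepsilon\tau))=\varepsilon I_m+O(1/n)$. This proves (9). ∎

**Lemma 9.** *Let $X,Y^+$ be blocks with disjoint private coordinates, and let $Y^-$ be $Y^+$ with its second planar coordinate negated. There is $\Lambda_0>0$, depending only on $R$ and $M$, such that*

$$K_g(X,Y^+)=K_g(X,Y^-)=c_0^2+O(n^{-2}),\qquad\Lambda(X,Y^\pm)=\pm\Lambda_0+O(1/n).$$

*Proof.* Define $F_\lambda(c,v)=e^{-\lambda|v|^2/2}\varphi(\sqrt\lambda\,c)$. If $v\perp v'$, then

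$$g_\lambda\big((c,v)-(c',v')\big)=\langle F_\lambda(c,v),F_\lambda(c',v')\rangle.$$

Let $Z_m^\pm(\lambda)$ be the level-$m$ signature of $Y^\pm$ with $F_{\lambda_i}$ in slot $i$. These features depend only on $(c,|v|)\in\mathbb R^3$, so the corresponding signature of $X$ is $Z_m^+(\lambda)$. Hence

$$K^{(m)}[g_{\lambda_1},\ldots,g_{\lambda_m}](X,Y^\pm)=\langle Z_m^+(\lambda),Z_m^\pm(\lambda)\rangle.\tag{11}$$

In the variables $(c,|v|)$, a block follows a fixed piecewise smooth curve in $O(n)$ steps of size $O(1/n)$. The tensors (7) are smooth in these variables and in $\lambda$, and they vanish when $p=p'$. Their sum is therefore a line integral plus $O(1/n)$. The same holds after one or two derivatives in $\lambda$.

In the line integral, the spokes cancel, and reflection reverses every circle. Thus

$$Z_m^\pm=\pm Z_m+O(1/n)\quad\text{in }C^2\big([\tfrac12,2]^m\big),\tag{12}$$

for a smooth function $Z_m$ that does not depend on $\ell$.

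Now set $\lambda=\mathbf1$. On a revolution of radius $r_j$, the feature is $\varrho_j\alpha(\theta)$. By (7), a revolution of orientation $\varepsilon$ contributes

$$\varrho_j^2E_2^\varepsilon+\varrho_j^3E_3^\varepsilon,$$

where the tensors $E_k^\varepsilon$ depend on $m$ and $n$ but not on $j$. The term linear in $\varrho_j$ telescopes to zero. The spokes are unchanged by reflection, so (1) gives

$$Z_m^+(\mathbf1)-Z_m^-(\mathbf1)=2\sum_{k=2}^3\Big(\sum_j\nu_j\varrho_j^k\Big)(E_k^+-E_k^-)=0.$$

Letting $\ell\to\infty$ in (12) shows that $Z_m(\mathbf1)=0$. Therefore $Z_m^+(\mathbf1)=Z_m^-(\mathbf1)=O(1/n)$, and (11) proves the claim about $K_g$.

Combining (8), (11), and (12), and using $Z_m(\mathbf1)=0$, gives

$$\Lambda(X,Y^\pm)=\pm\Lambda_0+O(1/n),\qquad\Lambda_0=2\sum_{m=2}^M\sum_{i=1}^m\|\partial_{\lambda_i}Z_m(\mathbf1)\|^2.$$

It remains to check that $\Lambda_0>0$. Explicitly,

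$$Z_2(\lambda)=2\Big(\sum_j\nu_j\varrho_j^{\lambda_1+\lambda_2}\Big)\oint\varphi(\sqrt{\lambda_1}\,c)\otimes d\varphi(\sqrt{\lambda_2}\,c).$$

Hence $\partial_{\lambda_1}Z_2(\mathbf1)=2\big(\sum_j\nu_j\varrho_j^2\log\varrho_j\big)I_2$. The scalar is nonzero by (1). The tensor $I_2$ is nonzero because its component in $\mathbb R^2\otimes\mathbb R^2$ is $e^{-R^2/4}\oint c\otimes dc$, and the circle encloses positive area. ∎

**Assembling the blocks.** Suppose that $4n^2+2\le d/4$, and let $x,y^\pm$ be the patches of Section 4.1. Each has variation $O(Bq\ell)=O(B\sqrt n)$. Since $d\ge n^2$, the remainder in (3) for any pair of them is

$$O(B^2n/d^2)=O\big(B^2/(nd)\big).$$

Let $u$ be $x$ or $y^+$. Apply Lemma 8 to equal blocks and Lemma 9 to different blocks. This gives

$$K_g(u,u)\lesssim1+B/\ell+B^2/n^2\lesssim B/\ell.$$

Similarly, (3) for equal blocks and Lemma 9 for different blocks give $|\Lambda(u,u)|\lesssim Bn+B^2\lesssim B^2$. As $d\ge B\ell$, it follows that

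$$K_\kappa(u,u)\lesssim B/\ell.\tag{13}$$

Both $g$ and $\kappa$ are invariant under negating a coordinate. For $\kappa$, the sign is absorbed by $D_3$. Thus $y^+$ and $y^-$ have equal norms under each kernel.

Summing Lemma 9 over the $B^2$ pairs of blocks gives $K_g(x,y^+)=K_g(x,y^-)$ and

$$K_\kappa(x,y^-)-K_\kappa(x,y^+)=\frac{B^2}d\big(2\Lambda_0+O(1/n)\big)\ge\frac{\Lambda_0B^2}d.$$

Dividing by the norms and using (13), we conclude that

$$\widehat K_g(x,y^-)=\widehat K_g(x,y^+),\qquad
\widehat K_\kappa(x,y^-)-\widehat K_\kappa(x,y^+)\gtrsim\frac{B\ell}d=\frac{n^2}d.\tag{14}$$

At least one of the two scores therefore has bias $\gtrsim n^2/d$.

**Choosing the parameters.** Take the largest $\ell$ for which $4n^2+2\le d/4$ and the patches have at most $P$ steps. If $d_0$ and $P_0$ are large enough, this $\ell$ exists and exceeds the constant required above.

Consecutive values of $n$ have bounded ratio, and the number of steps is $O(n^{5/2}\log n)$. Maximality therefore gives

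$$n^2\gtrsim\min\{d,(P/\log P)^{4/5}\}.$$

With (14), this proves the lower bound. Imposing only the constraint on $d$ gives $n^2\gtrsim d$ and $O(d^{5/4}\log d)$ steps, which completes Corollary 3.

**Joint paths.** A channel count with padded dimension $d$ satisfies $C\ge d/4$, so the construction fits in the value coordinates. Set every mask to one. This translates all points by the same vector and changes neither kernel.

Give observation $t$ the timestamp $\delta t$, with $\delta>0$. For small $\delta$, the patches remain in a common ball of radius $R$. Both scores are continuous in $\delta$, because their denominators are at least $c_0^2$. Hence at least half of the bias persists for sufficiently small $\delta>0$. ∎

### A.5 Proof of Proposition 4

(i) Sections A.3 and A.4 use only three properties of $\kappa$: positive definiteness, invariance under coordinate sign changes, and Lemma 1. The first two are immediate for both ensembles.

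With additional Hadamard factors, the mean kernel is $\mathbb E\kappa(Uz)$ for a random orthogonal matrix $U$. Since $g$ and $h$ are radial, Lemma 1 persists.

For a Haar matrix, the moments of the uniform distribution on the sphere give the mean kernel

$$\sum_{k\ge0}\frac{(-z\cdot z/2)^k}{k!}\prod_{j=0}^{k-1}\Big(1+\frac{2j}d\Big)^{-1}.$$

With $s=k(k-1)/d$, the product lies between $1-s$ and $1-s+s^2$. Summing gives $g-h/d+O(d^{-2})$ on bounded complex balls. Cauchy's estimate then gives Lemma 1.

(ii) The new mean kernel is $\kappa^\circ(z)=\mathbb E_\lambda\kappa(\sqrt\lambda\,z)$. The variable $\lambda-1$ is symmetric, with second moment $2/d$ and fourth moment $4/d^2$. Taylor expansion in $\lambda$ gives, in the norm $\|\cdot\|_*$,

$$\mathbb E\,g(\sqrt\lambda\,\cdot)=g+h/d+O(d^{-2}),\qquad\mathbb E\,h(\sqrt\lambda\,\cdot)=h+O(d^{-1}).$$

Lemma 1, applied with $2R$ in place of $R$, now shows that $\|\kappa^\circ-g\|_*\lesssim d^{-2}$. Lemmas 5 and 6 give

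$$|K_{\kappa^\circ}(x,y)-K_g(x,y)|\lesssim N_xN_y\,\frac{P^{3/2}}{d^2}.$$

The normalization argument following (6) completes the proof. ∎
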